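# Sample Complexity of Reinforcement Learning with a Minimum Transition Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax sample complexity of reinforcement learning with a simulator grows with the effective horizon. The standard hard instances use transitions whose probability vanishes as the horizon grows. In many models, however, every possible transition has probability at least a known $p$. We determine the sample complexity under this assumption for discounted, average-reward and reachability objectives. Consider $S$ states, $A$ actions, values normalized to $[0,1]$ and a discount factor $\gamma\ge1-p$, and let $L=\min\{S,\sqrt{p/(1-\gamma)}\}$. Evaluating a policy takes $\tilde\Theta\big(\frac{SL}{p\epsilon^2}\big)$ samples, and finding an $\epsilon$-optimal policy takes $\tilde\Theta\big(\frac{SAL^2}{p\epsilon^2}\big)$. Thus the cost of evaluation grows only with the square root of the horizon, and both costs stop growing at horizon $S^2/p$. Beyond that horizon, if the number of actions or of successor states is bounded, the cost of optimization is $\Theta\big(\frac{S^2A}{p\epsilon^2}(S+\ln\frac1\delta)\big)$ with no hidden logarithms.

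## 1 Introduction and Motivation

Suppose an engineer has a simulator of a network protocol and wants to maximize the probability that a message is eventually delivered. Or suppose she simulates a repair shop and wants to know its long-run throughput. Neither task has a natural deadline, and she may have no useful bound on how long the system takes to settle. She may still know that anything that can happen in one step happens with probability at least $p$. This assumption is standard in statistical model checking [8, 9]. Without some assumption, no finite sample size suffices for reachability objectives [7].

How many simulated transitions does she need? For discounted Markov decision processes (MDPs) with horizon $H=1/(1-\gamma)$, the usual answer is about $H/\epsilon^2$ per state-action pair, both for evaluating a policy and for finding a good one [1–3]. Without discounting, $H$ is replaced by a mixing time, bias span or transient time [5, 6]. These can be as large as $p^{-\Omega(S)}$. Yet the standard lower-bound instances contain probabilities of order $1/H$, so they violate the assumption once $H\gg1/p$.

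We give what are, to our knowledge, the first matching bounds in this range. Up to logarithmic factors, the total number of samples is as follows.

| Horizon | Evaluation | Optimization |
|---|---|---|
| $8\le H\le 1/p$ (classical) | $SH/\epsilon^2$ | $SAH/\epsilon^2$ |
| $1/p\le H\le S^2/p$ | $S\sqrt{H/p}\,/\epsilon^2$ | $SAH/\epsilon^2$ |
| $S^2/p\le H\le\infty$ | $S^2/(p\epsilon^2)$ | $S^3A/(p\epsilon^2)$ |

For unnormalized values and fixed $p$, the middle row says that evaluation scales as $(1-\gamma)^{-5/2}$ while optimization scales as $(1-\gamma)^{-3}$.

In the last two rows, the upper bounds for evaluation and all the lower bounds are new. They improve what earlier results imply by a factor $L$ on each side for evaluation, and by $L^2$ in the lower bound for optimization. The upper bounds in the last column follow from earlier work if logarithms are ignored. In the last row we also remove those logarithms, apart from one factor that is constant when the number of actions or successors is bounded.

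Our upper bound combines two facts. The law of total variance limits the combined influence of all states on a value. An escape-probability argument limits the influence of each single state, at every horizon. A value can therefore be very sensitive only if many states contribute to its sensitivity, and then their independent estimation errors partly cancel. Losses from wrong actions all have the same sign and do not cancel. Our lower bound exploits this by placing many bandit problems along one random walk.

## 2 Problem Setting and Notation

An MDP has $S\ge3$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$ and an unknown kernel $P$. We assume that

$$P(y\mid s,a)\in\{0\}\cup[p,1]\qquad\text{for all }s,a,y,$$

where $0<p\le1/8$, and that each pair $(s,a)$ has at most $C$ successors, where $C\ge3$. The choice $C=\min\{S,\lfloor1/p\rfloor\}$ imposes no further restriction. The learner knows $p$ and $C$ but does not know which transitions are possible. A query $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$, and queries may be chosen adaptively.

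Policies are deterministic and stationary. For $\gamma<1$, the value of $\pi$ is

$$V^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t r_\pi\in[0,1]^S.$$

For $\gamma=1$ we take the limit $\gamma\uparrow1$, which is the long-run average reward. This includes reachability: make the target absorbing and reward only the target. In all cases a single policy $\pi^*$ attains the pointwise maximum $V^*$ [25]. We make no ergodicity assumption.

*Evaluation* asks, for a given $\pi$, for a vector $\hat V$ with $\|\hat V-V^\pi\|_\infty\le\epsilon$. *Optimization* asks for a policy $\hat\pi$ with $\|V^*-V^{\hat\pi}\|_\infty\le\epsilon$. Let $N_{\rm ev}$ and $N_{\rm opt}$ be the smallest worst-case expected numbers of queries with which these tasks can be solved with probability at least $1-\delta$. Throughout, $0<\epsilon\le1$, $0<\delta\le1/8$ and $1-p\le\gamma\le1$. We set

$$L:=\min\Big\{S,\sqrt{p/(1-\gamma)}\Big\}\in[1,S],$$

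with $L=S$ when $\gamma=1$.

**Notation.** For a stochastic matrix $Q$, we write $Q_s$ for row $s$, and $Q_sf$ and $\operatorname{Var}_{Q_s}(f)$ for the mean and variance of $f$ under that row. When the reward vector $r$ is fixed, $V^Q$ is the value of the chain $Q$. The vector $\mathbf 1_y$ is the indicator of state $y$. Inequalities between vectors or matrices are entrywise. The symbol $\tilde\Theta$ hides logarithms of $S,A,1/p,1/\epsilon$ and $1/\delta$.

## 3 Upper PAC Bounds

For evaluation we use the *plug-in estimate*. It draws $n$ samples from each pair $(s,\pi(s))$ and returns the value of the empirical chain. Only the choice of $n$ depends on $p$.

For optimization, one can sample every pair equally often and solve the empirical MDP. Our bound for this method has a factor $\ln A$, which accounts for actions that look good by chance. Algorithm 1 avoids that factor by resampling the actions it currently prefers.

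> **Algorithm 1: Greedy refinement**
>
> Set $\eta=\frac{\epsilon}{32S}$, $\ \Lambda=\max\{2\ln(8C),\frac4S\ln\frac4\delta\}$, $\ n=\lceil\frac{3\Lambda}{p\eta^2}\rceil$ and $k=\min\{A,\lceil\log_2\frac4\delta\rceil\}$.
>
> 1. Query every state-action pair $n$ times.
> 2. For $t=1,\dots,A$: compute an optimal policy $\pi_t$ of the current empirical MDP and its empirical value $U_t$. Then query each pair $(s,\pi_t(s))$ another $n$ times.
> 3. Choose $k$ distinct rounds uniformly at random. For each, use fresh samples to compute a plug-in estimate $\tilde V_t$ of $V^{\pi_t}$ with accuracy $\epsilon/4$ and failure probability $\delta/(4k)$.
> 4. Among these rounds, return the $\pi_t$ that minimizes $\|U_t-\tilde V_t\|_\infty$.

### 3.1 PAC Analysis

**Theorem 1.** *There is a universal constant $c$ such that*

$$N_{\rm ev}\le c\,\frac{SL}{p\epsilon^2}\ln\frac S\delta,\qquad N_{\rm opt}\le c\,\frac{SAL^2}{p\epsilon^2}\ln\frac{SA}{p\epsilon\delta}.$$

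*Moreover, uniformly in $\gamma$,*

$$N_{\rm opt}\le c\,\frac{S^2A}{p\epsilon^2}\Big(S\ln\min\{A,C\}+\ln\frac1\delta\Big).\tag{1}$$

**Relation to other analyses.**

- The bound on the sum of local variances in Lemma 3 is the standard total-variance argument [15, 1, 16, 17]. We add a bound on each term, which controls the sum of *squared* influences.
- Lemmas 1 and 2 are forms of known entrywise perturbation bounds for Markov chains [12–14]. We prove the versions we need.
- Lemma 4 is the main new step. It must work with far fewer than $H$ samples per state, so we cannot afford remainder terms of order $H/n$. We insert the samples one at a time and apply the variance bound to every intermediate model.

For $\gamma<1$, fix a stochastic matrix $Q$ and a start state $x$. Write $G=(I-\gamma Q)^{-1}$ and $V=V^Q$. For each state $s$ define

$$u_s(y):=\gamma G(x,s)\big(V(y)-V(s)\big),\qquad w_s(y):=\gamma\big(G(s,s)-G(y,s)\big).$$

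The function $u_s$ is the derivative of $V(x)$ with respect to row $s$. The function $w_s$ measures how many future visits to $s$ are lost by moving to $y$. We sketch the proofs of the next lemmas here and give them in full in Appendix A.

**Lemma 1 (Influence of one row).** *We have $|u_s|\le w_s$ and $Q_sw_s\le1$. If a stochastic matrix $Q'$ differs from $Q$ only in row $s$, and $d=Q'_s-Q_s$, then*

$$\big(V^{Q'}(x)-V^Q(x)\big)(1+dw_s)=du_s.\tag{2}$$

*Proof sketch.* The values at $y$ and $s$ differ only through what happens before the chain moves from $y$ to $s$. Equation (2) is a rank-one update of $G$. ∎

**Lemma 2 (Relative perturbations).** *Let $\gamma\le1$, and let $Q,Q'$ be stochastic with $|Q'_s-Q_s|\le\eta_sQ_s$ for all $s$. Then $\|V^{Q'}-V^Q\|_\infty\le2\sum_s\min\{1,\eta_s\}$.*

*Proof sketch.* Apply Lemma 1 to one row after another. ∎

**Lemma 3 (Total influence).** *Suppose that $\gamma<1$ and that all nonzero entries of $Q$ are at least $p/2$. Let $\sigma_s^2=\operatorname{Var}_{Q_s}(u_s)$. Then*

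$$\sum_s\sigma_s\le L\sqrt{2/p},\qquad\sum_s\sigma_s^2\le2L/p.$$

*Proof sketch.* Lemma 1 gives $\sigma_s\le\sqrt{2/p}$. The law of total variance gives $\sum_s\sigma_s\le\sqrt{2H}$. ∎

**Lemma 4 (Concentration of the plug-in value).** *For every $\gamma\in[1-p,1]$, every fixed policy $\pi$ and every $n\ge1$, the plug-in estimate satisfies*

$$\mathbb P\big(\|\hat V^\pi-V^\pi\|_\infty>\epsilon\big)\le4S^2\exp\Big(-\frac{np\epsilon^2}{192L}\Big).$$

*Proof sketch.* Move from the true kernel to the empirical one by inserting one sample at a time, each time in a uniformly random row. The conditional mean and second moment of each change in value are then averages over rows, which Lemma 3 bounds. ∎

**Lemma 5 (Greedy refinement).** *Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It makes $O\big(\frac{S^2A}{p\epsilon^2}(S\ln C+\ln\frac1\delta)\big)$ queries.*

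*Proof sketch.* The $S$ pairs used by $\pi^*$ stay accurate on average, so no $U_t$ falls far below $V^*$. An inaccurate pair improves whenever it is selected, so $U_t$ is close to $V^{\pi_t}$ in at least half of the rounds. ∎

We use one published upper bound, stated here for normalized values.

**Fact 1 (Li, Wei, Chi and Chen [3]).** *For every MDP with rewards in $[0,1]$, every $\gamma<1$ and every $\epsilon\in(0,1]$, perturbed model-based planning returns an $\epsilon$-optimal policy with probability at least $1-\delta$ from $O\big(\frac1{(1-\gamma)\epsilon^2}\ln\frac{SA}{(1-\gamma)\epsilon\delta}\big)$ queries per pair.*

**Proof of Theorem 1.**

1. The evaluation bound is Lemma 4 with $n=\lceil\frac{192L}{p\epsilon^2}\ln\frac{4S^2}\delta\rceil$.
2. Take $n=\lceil\frac{768L}{p\epsilon^2}\ln\frac{4S^2A^S}\delta\rceil$ samples from every pair. By Lemma 4 and a union bound, all $A^S$ policies are evaluated within $\epsilon/2$ with probability at least $1-\delta$. An empirically optimal policy is then $\epsilon$-optimal. Since $L\le S$, this gives (1) with $\ln A$.
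3. Lemma 5 gives (1) with $\ln C$.
4. If $L=S$, the remaining bound follows from (1). If $L<S$, then $1/(1-\gamma)=L^2/p\le S^2/p$, and it follows from Fact 1. ∎

## 4 Lower PAC Bounds

```
                    2p(1-θ)       2p(1+θ)
  [0] ··· (i-1) <────────── (i) ──────────> (i+1) ··· [3ℓ-1]
                       stay with 1-4p
```

*Figure 1: A ladder. Both ends are absorbing, and state $i$ has reward $i/(3\ell-1)$. The drift $\theta=\theta(i,a)$ is zero outside the middle third.*

**Theorem 2.** *There is a universal constant $c'>0$ such that, for $\epsilon\le2^{-14}$,*

$$N_{\rm ev}\ge c'\,\frac{SL}{p\epsilon^2}\ln\frac S{L\delta},\qquad N_{\rm opt}\ge c'\,\frac{SAL}{p\epsilon^2}\Big(L+\ln\frac1\delta\Big).$$

*Both bounds hold for $C=3$, even if the learner knows which transitions are possible.*

For evaluation, Theorems 1 and 2 agree up to constants when $\delta\le1/S$ or $L\le\sqrt S$. For optimization with $L=S$, which includes average reward, they differ by a factor $O(\ln\min\{A,C\})$. We have not optimized the range of $\epsilon$.

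The hard MDPs are disjoint unions of the ladders in Figure 1. Call the states $\ell,\dots,2\ell-1$ of a ladder *active*, and call $x=\ell+\lfloor\ell/2\rfloor$ its *center*. The next lemma shows that the drift at each active state has influence of constant order on the center, however long the ladder is.

**Lemma 6 (Drifts add up).** *Let $1\le\ell\le L$. Suppose a policy selects drifts $\theta_i$ with $|\theta_i|\le1/(4\ell)$ at the active states. Then*

$$|V(x)-r(x)|\le2\sum_i|\theta_i|.$$

*If all $\theta_i\ge0$, then $V(x)-r(x)\ge\frac1{32}\sum_i\theta_i$. If all $\theta_i\le0$, then $r(x)-V(x)\ge\frac1{32}\sum_i|\theta_i|$.*

*Proof sketch for Theorem 2.* Use about $S/L$ ladders of length about $L$, with drifts of size about $\epsilon/L$. Detecting such a drift takes about $L^2/(p\epsilon^2)$ samples. In evaluation, all active states of a ladder share one drift, so this cost is paid once per ladder. In optimization, every active state hides its own best action, and Lemma 6 forces the learner to find most of them. The cost is then paid for a constant fraction of all state-action pairs. Appendix B has the full proofs. ∎

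Dann and Brunskill [17] also obtain a lower bound by forcing a learner to solve a large fraction of many bandits. Their bandits are parallel, so the losses are averaged. On a ladder the losses are summed. This lets us shrink each gap by a factor $L$, which gains $L^2$ in sample size.

## 5 Related Work on Long-Horizon Sample Complexity Bounds

**Horizon bounds.** For unrestricted discounted MDPs, the rate $SAH/\epsilon^2$ was established in [1–3]; see [4] for a recent treatment. Average-reward analogues use the mixing time [5] or the bias span and transient time [6]. Instance-dependent bounds for plug-in evaluation appear in [18, 3]. In the worst case they need order $H$ samples per state to be informative, whereas Lemma 4 needs about $\sqrt{H/p}$. A gap between evaluation and optimization is known in finite-horizon models with a separate kernel at every step [19]. Here the gap arises with a single stationary kernel.

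**Minimum-probability bounds.** The assumption on $p$ underlies statistical model checking of unbounded properties [8, 9, 26], which often uses trajectories instead of arbitrary queries. Entrywise perturbation theory shows that relative errors $\eta$ change long-run values by $O(S\eta)$ [12, 13], and this has been used in learning [10]. With a multiplicative Chernoff bound it gives $\tilde O(S^2/(p\epsilon^2))$ samples per pair for both tasks. Our results show that at long horizons this is tight for optimization and loose by a factor $S$ for evaluation.

Lower bounds of order $1/p$ appear in [7, 11]. The paper [11] also proves a bound of $B/\epsilon^2$ per pair for reachability with transient time $B$. Constant-size constructions of this kind give about $1/(p\epsilon^2)$ per pair in our class. We know of no earlier lower bound in this class whose cost per pair grows polynomially with $S$.

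**Bandit bounds.** Median elimination removes the factor $\ln A$ in best-arm identification [20]. Greedy sampling after uniform exploration has been analyzed for a similar purpose in ranking and selection [21]. Algorithm 1 uses the greedy idea because an action's quality in an MDP depends on the choices at other states, which makes elimination difficult. Our change-of-measure arguments follow [22–24].

## 6 Conclusion

We have determined, up to logarithmic factors, how many simulator calls are needed to evaluate or optimize a policy when nonzero transition probabilities are at least $p$. The two tasks separate at horizon $1/p$, and neither becomes harder beyond horizon $S^2/p$. Some logarithmic gaps remain, including the factor $\ln\min\{A,C\}$ in (1). We also leave open the cost of estimating $V^*$ without producing a policy, which our theorems place between the two rates.

# Appendices

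## A Detailed Proofs for the Upper PAC Bounds

### A.1 Proof of Lemma 1: Influence of one row

Let $\tau\ge0$ be the first time the chain is at $s$, and put $h(y)=\mathbb E_y\gamma^\tau$, with $\gamma^\infty=0$. The strong Markov property gives $G(y,s)=h(y)G(s,s)$. Hence $G(x,s)\le G(s,s)$ and $w_s(y)=\gamma G(s,s)(1-h(y))$.

Splitting the rewards at time $\tau$ gives $V(y)=R(y)+h(y)V(s)$, where $R(y)\in[0,1-h(y)]$ is the expected normalized reward before $\tau$. Therefore

$$|V(y)-V(s)|=|R(y)-(1-h(y))V(s)|\le1-h(y).$$

This proves $|u_s|\le w_s$. Since $G(s,s)=1+\gamma Q_sG(\cdot,s)$, we also have

$$Q_sw_s=1-(1-\gamma)G(s,s)\le1.$$

Let $G'=(I-\gamma Q')^{-1}$, so that $G'-G=\gamma G'(Q'-Q)G$. The entries of $d$ sum to zero, so $\gamma\,dG(\cdot,s)=-dw_s$. It follows that

$$G'(x,s)(1+dw_s)=G(x,s),\qquad V^{Q'}(x)-V(x)=\gamma G'(x,s)\,dV.$$

Multiply the second identity by $1+dw_s$ and use $du_s=\gamma G(x,s)\,dV$ to obtain (2). ∎

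### A.2 Proof of Lemma 2: Relative perturbations

Let $\gamma<1$ and replace the rows one at a time. Just before its replacement, row $s$ still equals $Q_s$. Lemma 1 for the current matrix therefore gives $|du_s|\le\eta_s$ and $|dw_s|\le\eta_s$. If $\eta_s\le1/2$, equation (2) bounds the change in any value by $2\eta_s$. Otherwise the change is at most $1\le2\min\{1,\eta_s\}$. Sum over $s$. The case $\gamma=1$ follows by taking limits. ∎

### A.3 Proof of Lemma 3: Total influence

Since $w_s\ge0$ and $Q_sw_s\le1$, we have $w_s\le2/p$ on the support of $Q_s$. Thus

$$\sigma_s^2\le Q_su_s^2\le Q_sw_s^2\le2/p.\tag{3}$$

The Bellman equation $\gamma Q_sV=V(s)-(1-\gamma)r(s)$ gives

$$\gamma^2\operatorname{Var}_{Q_s}(V)\le\gamma Q_s(V^2)-V(s)^2+2(1-\gamma).$$

Multiply by $G(x,s)$ and sum over $s$. Because $G(\gamma Q-I)=-I$ and $\sum_sG(x,s)=1/(1-\gamma)$,

$$\sum_sG(x,s)\,\gamma^2\operatorname{Var}_{Q_s}(V)\le2-V(x)^2\le2.$$

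Now $\sigma_s=\gamma G(x,s)\sqrt{\operatorname{Var}_{Q_s}(V)}$, so the Cauchy–Schwarz inequality gives $\sum_s\sigma_s\le\sqrt{2/(1-\gamma)}$. By (3), also $\sum_s\sigma_s\le S\sqrt{2/p}$. The smaller of these two bounds is $L\sqrt{2/p}$. Multiplying it by $\max_s\sigma_s\le\sqrt{2/p}$ proves the second claim. ∎

### A.4 Proof of Lemma 4: Concentration of the plug-in value

Write $P$ for $P_\pi$ and set $\lambda=np\epsilon/(96L)$. The claimed bound is $4S^2e^{-\lambda\epsilon/2}$, which exceeds one if $\lambda<1$. We may therefore assume $\lambda\ge1$, and hence $n\ge96$. First let $\gamma<1$.

**A path to the empirical kernel.** Let $Y_{s,1},\dots,Y_{s,n}$ be the samples from row $s$. For the analysis only, draw independent uniform states $I_1,\dots,I_{2Sn}$, independently of the samples. Call a matrix $Q$ *good* if $Q\ge P/2$.

Start from $Q^{(0)}=P$. At step $t$, let $s=I_t$. If $Q^{(t-1)}$ is good and row $s$ has an unused sample, take its first unused sample $Y$ and add

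$$d=(\mathbf 1_Y-P_s)/n$$

to that row. Otherwise leave the matrix unchanged. After $j$ insertions, row $s$ equals

$$\frac1n\sum_{i\le j}\mathbf 1_{Y_{s,i}}+\frac{n-j}nP_s.\tag{4}$$

So every $Q^{(t)}$ is stochastic, with support contained in that of $P$. In particular, Lemma 3 applies to every good matrix on the path.

Let $E$ be the event that (4) is at least $P_s/2$ for all $s$ and all $j\le n$, and that every state occurs at least $n$ times among the $I_t$. On $E$, the final matrix is the empirical kernel.

For an entry $\mu=P(s,y)\ge p$, the sums $M_j=\sum_{i\le j}(\mu-\mathbb I\{Y_{s,i}=y\})$ form a martingale with $\mathbb Ee^{M_n/2}\le e^{n\mu/8}$. Doob's maximal inequality gives $\mathbb P(\max_jM_j\ge n\mu/2)\le e^{-np/8}$. By the Chernoff bound, a given state occurs fewer than $n$ times with probability at most $e^{-n/4}$. Hence

$$\mathbb P(E^c)\le S^2e^{-np/8}+Se^{-n/4}.\tag{5}$$

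**One step.** Fix $x$ and let $D_t=V^{Q^{(t)}}(x)-V^{Q^{(t-1)}}(x)$. Let $\mathcal F_{t-1}$ be generated by the indices and samples used before step $t$. Condition on $\mathcal F_{t-1}$ and on $I_t=s$, and suppose that an insertion takes place. Then $Y\sim P_s$. Let $u_s,w_s,\sigma_s$ refer to the good matrix $Q=Q^{(t-1)}$, and put

$$\alpha=du_s=\frac{u_s(Y)-P_su_s}n,\qquad\beta=dw_s=\frac{w_s(Y)-P_sw_s}n.$$

Since $P_s\le2Q_s$, Lemma 1 gives $P_sw_s\le2$, and $|u_s|\le w_s\le2/p$ on the support. Also $\operatorname{Var}_{P_s}(u_s)\le P_s(u_s-Q_su_s)^2\le2\sigma_s^2$. Consequently,

$$\mathbb E\alpha=0,\quad|\alpha|\le\frac4{np},\quad\beta\ge-\frac2n\ge-\frac12,\quad\mathbb E\alpha^2\le\frac{2\sigma_s^2}{n^2},\quad\mathbb E\beta^2\le\frac4{pn^2}.$$

By (2), $D_t=\alpha/(1+\beta)$. Thus $|D_t|\le2|\alpha|$ and $|D_t-\alpha|\le2|\alpha\beta|$. With the Cauchy–Schwarz inequality,

$$|\mathbb ED_t|\le\frac{4\sqrt2\,\sigma_s}{n^2\sqrt p},\qquad\mathbb ED_t^2\le\frac{8\sigma_s^2}{n^2}.$$

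If no insertion takes place, $D_t=0$. Average over the uniform index $I_t$. All the $\sigma_s$ in this average belong to the same matrix, so Lemma 3 yields

$$|\mathbb E[D_t\mid\mathcal F_{t-1}]|\le\frac{8L}{Sn^2p},\qquad\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le\frac{16L}{Sn^2p},\qquad|D_t|\le\frac8{np}.$$

**Summing the steps.** We have $\lambda|D_t|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. Conditioning successively over the $2Sn$ steps and using $\lambda\ge1$ gives, for either sign,

$$\mathbb E\exp\Big(\pm\lambda\sum_tD_t\Big)\le\exp\Big(\frac{(16\lambda+32\lambda^2)L}{np}\Big)\le\exp\Big(\frac{48\lambda^2L}{np}\Big)=e^{\lambda\epsilon/2}.$$

Therefore $\mathbb P(|\sum_tD_t|>\epsilon)\le2e^{-\lambda\epsilon/2}$. On $E$, this sum equals $\hat V^\pi(x)-V^\pi(x)$. Take a union bound over $x$ and add (5). Since $\lambda\epsilon/2\le np/8$, the total is at most $4S^2e^{-\lambda\epsilon/2}$.

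Finally, as $\gamma\uparrow1$, both the true and the empirical values converge, and $L$ eventually equals $S$. Fatou's lemma gives the bound for $\gamma=1$. ∎

### A.5 Proof of Lemma 5: Greedy refinement

Give each pair $z=(s,a)$ its own independent sequence of samples, which steps 1 and 2 read in order. Let $\hat P_j(\cdot\mid z)$ be the empirical distribution of the first $jn$ samples, and define

$$\rho_j(z)=\min\Big\{1,\ \max_{y:P(y\mid z)>0}\Big|\frac{\hat P_j(y\mid z)}{P(y\mid z)}-1\Big|\Big\}.$$

Put $X_j=j\rho_j^2/\eta^2$. The multiplicative Chernoff bound gives $\mathbb P(\rho_j>v)\le2Ce^{-jnpv^2/3}$ for $0<v<1$, and the probability is zero for $v\ge1$. Hence $\mathbb P(X_j>v)\le2Ce^{-\Lambda v}$ for all $v>0$.

Define $\xi(z)=\max_{j\le A}X_j\,\mathbb I\{X_j>j\}$. Then $\rho_j\le\eta\max\{1,\sqrt{\xi/j}\}$ for $j\le A$. Since $\sum_{j\le\xi}\sqrt{\xi/j}\le2\xi$, we get for all $j,J\le A$

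$$\rho_j\le\eta(1+\xi),\qquad\sum_{i\le J}\rho_i\le\eta(J+2\xi).\tag{6}$$

Integrating the tail bound gives $\mathbb E[e^{\Lambda X_j/2};X_j>j]\le4Ce^{-\Lambda j/2}$. Because $e^{\Lambda/2}\ge8C$,

$$\mathbb Ee^{\Lambda\xi/2}\le1+\frac{4C}{8C-1}\le2.$$

The variables $\xi(z)$ are independent. So for any fixed set $Z$ of at least $S$ pairs,

$$\mathbb P\Big(\sum_{z\in Z}\xi(z)>|Z|\Big)\le(2e^{-\Lambda/2})^{|Z|}\le e^{-\Lambda S/4}\le\delta/4.$$

Apply this to the $S$ pairs of $\pi^*$ and to the set of all pairs, and assume that neither bad event occurs.

In every round, $U_t$ is at least the empirical value of $\pi^*$. Lemma 2 and (6) give

$$U_t\ge V^*-4S\eta.\tag{7}$$

When a pair is selected for the $j$th time, its estimate is based on $jn$ samples. If $J_z$ counts the selections of $z$, then $\sum_zJ_z=SA$. Again by Lemma 2 and (6),

$$\sum_{t=1}^A\|U_t-V^{\pi_t}\|_\infty\le2\eta\sum_z\big(J_z+2\xi(z)\big)\le6SA\eta.$$

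At least half of the rounds therefore satisfy $\|U_t-V^{\pi_t}\|_\infty\le12S\eta$. Step 3 includes such a round with certainty if $k=A$, and with probability at least $1-2^{-k}\ge1-\delta/4$ otherwise. All its estimates are accurate with probability at least $1-\delta/4$. On these events, the returned round satisfies $\|U_t-V^{\pi_t}\|_\infty\le12S\eta+\epsilon/2$. By (7), its policy loses at most $16S\eta+\epsilon/2=\epsilon$.

Steps 1 and 2 make $2SAn$ queries. By Lemma 4, step 3 makes $O\big(\frac{kS^2}{p\epsilon^2}\ln\frac{Sk}\delta\big)$. Since $k\le A$ and $\ln k=O(\ln\frac1\delta)$, both counts are within the stated bound. ∎

## B Proofs of the Lower PAC Bounds

### B.1 Proof of Lemma 6: Drifts add up

It suffices to treat $\gamma<1$ and then take limits. Our assumptions give $1-\gamma\le p/\ell^2$ and $\gamma\ge7/8$. Let $Q$ be the transition matrix of the ladder under the policy. Since $V-r=\gamma G(Q-I)r$,

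$$V(x)-r(x)=\frac{4p\gamma}{3\ell-1}\sum_{i\text{ active}}G(x,i)\,\theta_i.\tag{8}$$

In particular, $V=r$ when all drifts vanish. Introducing the drift $\theta_i$ changes row $i$ by a relative amount at most $|\theta_i|$, so Lemma 2 proves the first claim.

For the other two claims we bound $G(x,i)$ from below. Fix an active state $i$ and let

$$f(y)=\max\{0,\,1-|y-i|/\ell\}^2.$$

This function vanishes at both ends of the ladder. There are three cases.

- If $|y-i|\ge\ell$, then $f(y)=0$, so $(I-\gamma Q)f(y)\le0$.
- If $0<|y-i|<\ell$, the second difference of $f$ at $y$ is $2/\ell^2$, and $|f(y+1)-f(y-1)|\le4/\ell$. Hence $(Q-I)f(y)\ge4p/\ell^2-2p/\ell^2$. It follows that $(I-\gamma Q)f(y)\le(1-\gamma)-2\gamma p/\ell^2\le0$.
- If $y=i$, then $(I-\gamma Q)f(i)\le(1-\gamma)+4p\cdot2/\ell\le9p/\ell$.

Thus $(I-\gamma Q)f\le(9p/\ell)\mathbf 1_i$. Apply the nonnegative matrix $G$ and use $|x-i|\le\ell/2$ to get

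$$G(x,i)\ge\frac{\ell}{9p}f(x)\ge\frac\ell{36p}.$$

Every coefficient of a $\theta_i$ in (8) is therefore at least $\gamma/27\ge1/32$. ∎

### B.2 Proof of Theorem 2

Set

$$\ell=\max\{1,\lfloor L/3\rfloor\},\qquad m=\lfloor S/(3\ell)\rfloor,\qquad\Delta=2^{12}\epsilon/\ell.$$

Then $L/6\le\ell\le L$, $m\ge1$, $m\ell\ge S/6$ and $\Delta\le1/(4\ell)$. Use $m$ disjoint ladders with centers $x_1,\dots,x_m$, and make any remaining states absorbing. All drifts will lie in $[-\Delta,\Delta]$. Every such MDP belongs to our class with $C=3$, and all of them have the same rewards and supports.

Bounding the KL divergence by the $\chi^2$ divergence, two rows with drifts $\theta,\theta'$ satisfy

$$\mathrm{KL}(\theta\,\|\,\theta')\le\frac{4p(\theta-\theta')^2}{1-\theta'^2}\le5p(\theta-\theta')^2.\tag{9}$$

Let $T_z$ count the queries to the pair $z$, and let $\mathrm{kl}$ denote binary relative entropy.

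**Fact 2 ([22, Lemma 1]).** *Let $M,M'$ have kernels with the same supports, and let an algorithm halt almost surely in both. For every event $F$ determined by its run,*

$$\sum_z\mathbb E_M[T_z]\,\mathrm{KL}\big(P(\cdot\mid z)\,\|\,P'(\cdot\mid z)\big)\ge\mathrm{kl}\big(\mathbb P_M(F),\mathbb P_{M'}(F)\big).$$

We also use the elementary bound

$$\mathrm{kl}(u,v)\ge u\ln\tfrac1v-\ln2\ge\tfrac12\ln\tfrac1v\qquad\text{for }u\ge\tfrac78,\ v\le\tfrac18.\tag{10}$$

In each part below, fix a correct algorithm whose expected number of queries is at most $N<\infty$ on every MDP in the class.

**Evaluation.** For $b\in\{0,1\}^m$, give all actions at the active states of ladder $j$ the drift $b_j\Delta$. By Lemma 6, $V(x_j)-r(x_j)$ is zero if $b_j=0$ and at least $128\epsilon$ if $b_j=1$. Thresholding the output therefore gives a vector $\hat b$ with $\mathbb P_b(\hat b=b)\ge1-\delta$.

Let $b^j$ be $b$ with bit $j$ flipped. Reindexing the sum gives

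$$\frac1{m2^m}\sum_{b,j}\mathbb P_{b^j}(\hat b=b)=\frac1{m2^m}\sum_b\sum_j\mathbb P_b(\hat b=b^j)\le\frac\delta m.$$

Apply Fact 2 to the models $b$ and $b^j$ and the event $\{\hat b=b\}$. Only queries to ladder $j$ contribute. Average over $b$ and $j$, and use (9), the joint convexity of $\mathrm{kl}$, and (10):

$$\frac{5p\Delta^2N}m\ge\frac12\ln\frac m\delta.$$

Here $m/\Delta^2=\Omega(SL/\epsilon^2)$. Also $S/(L\delta)\le6m/\delta\le(m/\delta)^2$. This proves the evaluation bound.

**Optimization, first term.** At each active state $i$, choose an action $a_i$ independently and uniformly. Give it drift $0$, and give all other actions drift $-\Delta$. By Lemma 6, $V^*(x_j)=r(x_j)$, and an $\epsilon$-optimal policy misses $a_i$ at no more than

$$32\epsilon/\Delta\le\ell/8\tag{11}$$

active states of each ladder. So the average of $\mathbb P(\hat\pi(i)=a_i)$ over the $m\ell$ active states is at least $(7/8)^2=49/64$.

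Fix an active state $i$ and condition on the hidden actions at all other states. Let $M_a$ be the model with $a_i=a$. Let $M_0$ be the model in which every action at $i$ has drift $-\Delta$. Put $t=A/(160p\Delta^2)$, and abort the algorithm just before its number of queries at $i$ would exceed $t$. Let $F_a$ be the event that it finishes without aborting and outputs $\hat\pi(i)=a$.

The events $F_a$ are disjoint, and the aborting algorithm has $\sum_a\mathbb E_{M_0}T_{i,a}\le t$. Fact 2, (9), Pinsker's inequality and Jensen's inequality give

$$\frac1A\sum_a\mathbb P_{M_a}(F_a)\le\frac1A+\sqrt{\frac{5p\Delta^2t}{2A}}\le\frac58.$$

Now let $T_i$ be the number of queries that the original algorithm makes at $i$. By Markov's inequality,

$$\mathbb P(\hat\pi(i)=a_i)\le\frac58+\frac{\mathbb ET_i}t,$$

where both sides include the random choice of all hidden actions. Averaging over $i$ gives $49/64\le5/8+N/(m\ell t)$. Hence

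$$N\ge\frac9{64}\,m\ell t=\Omega\Big(\frac{SAL^2}{p\epsilon^2}\Big).\tag{12}$$

**Optimization, second term.** Let $M$ be the preceding model with $a_i=1$ at every active state. For a ladder $j$ and an action $a\ne1$, obtain $M_{j,a}$ by changing the drift of $a$ to $+\Delta$ at all active states of ladder $j$. Let $F$ be the event that the output is $\epsilon$-optimal for $M$.

On $F$, (11) shows that the output differs from action 1 at no more than $32\epsilon/\Delta$ active states of ladder $j$. By Lemma 6, its value at $x_j$ in $M_{j,a}$ is at most $r(x_j)+64\epsilon$. Always playing $a$ achieves at least $r(x_j)+128\epsilon$ there. Thus $\mathbb P_M(F)\ge1-\delta$ and $\mathbb P_{M_{j,a}}(F)\le\delta$.

By Fact 2, (9) and (10), the expected number of queries under $M$ to action $a$ in ladder $j$ is at least $\ln(1/\delta)/(40p\Delta^2)$. These sets of queries are disjoint for different pairs $(j,a)$, so

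$$N\ge\frac{m(A-1)}{40p\Delta^2}\ln\frac1\delta=\Omega\Big(\frac{SAL}{p\epsilon^2}\ln\frac1\delta\Big).\tag{13}$$

Averaging (12) and (13) proves the optimization bound. ∎
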